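# On a short geometric proof of the Douglas–Rachford convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract** For two maximal monotone operators whose sum has a zero, He and Yuan bounded the residual of the Douglas–Rachford method by $O(1/\sqrt k)$ for every relaxation parameter $\gamma\in(0,2)$. This note obtains their bound, with its constant, from the sum and the product of the two lengths into which an iterate cuts a segment. The outline of the proof is the known one; the simplification is that the descent estimate is read off from a chord of a ball. A separate short argument improves the bound by a factor tending to $\exp(-1)$ for each fixed $\gamma$, and recovers Lieder's constant for $\gamma\ge1$.

**Keywords** Douglas–Rachford splitting · Convergence rate · Intersecting chords

**Mathematics Subject Classification** 90C25 · 47H05 · 47H09

## 1 Introduction

Let $A$ and $B$ be maximal monotone set-valued operators in $\mathbb R^n$, and suppose that the inclusion

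$$0\in A(u)+B(u) \tag{1.1}$$

has a solution. Fix $\lambda>0$. By Minty's theorem [13], the resolvent $J_T^\lambda:=(I+\lambda T)^{-1}$ of a maximal monotone operator $T$ is single-valued and defined everywhere. Put

$$R_T^\lambda:=2J_T^\lambda-I,\qquad N:=R_A^\lambda\circ R_B^\lambda,\qquad e(z,\lambda):=\tfrac12(z-Nz).$$

The Douglas–Rachford method [6,12], in the relaxed form of [7], is

$$z^{k+1}=z^k-\gamma e(z^k,\lambda),\qquad \gamma\in(0,2). \tag{1.2}$$

He and Yuan [10, Theorem 3.1] proved that, for every fixed point $z^*$ of $N$,

$$\|e(z^k,\lambda)\|^2\le\frac{\|z^0-z^*\|^2}{\gamma(2-\gamma)(k+1)}. \tag{1.3}$$

For the proximal point algorithm this bound goes back to Brézis and Lions [2, Proposition 8]. The standard proofs combine two facts: the norm of the residual does not increase, and each step lowers the squared distance to $z^*$ by at least a multiple of the squared residual. In [10], the residual is first shown to be firmly nonexpansive, and each fact is then obtained by expanding a squared norm. The shortest earlier proof that we know is Vaisman's, presented in [3, Proposition 11 and the remark after it]; see also [4, Theorem 1]. It obtains the first fact from the triangle inequality and the second from the identity

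$$t\|x-w\|^2+(1-t)\|y-w\|^2=\|tx+(1-t)y-w\|^2+t(1-t)\|x-y\|^2. \tag{1.4}$$

A geometric proof of the second fact, based on Pythagoras' theorem, appears in [5, Theorem 3].

The constant in (1.3) is not optimal. Lieder [11, Theorem 4.9] improved it by the factor $(k/(k+1))^k$ for $1\le\gamma<1+\sqrt{k/(k+1)}$. We quote this result from [1], which reports that its proof takes seven pages. For $\gamma=1$, proofs based on performance estimation are given in [1,9], and a Lyapunov form is given in [15, Sect. 5.3].

Our main aim is to prove (1.3) with as little calculation as possible. The entire proof consists of Lemmas 2.1 and 2.2 and the few lines after Theorem 3.1. It uses neither firm nonexpansiveness nor (1.4), and no inner product is computed once $N$ is known to be nonexpansive. The factor $\gamma(2-\gamma)$ appears directly, in a product of two lengths.

The gain over [3] is limited to one step. We keep its two-fact outline and its use of the triangle inequality, and we replace the calculation behind the second fact by Euclid's theorem on intersecting chords. We have not found a shorter outline, and a reader who takes (1.4) for granted will find the two proofs similar in length. The saving is larger for the sharp constant. Theorem 3.2, which is not needed for (1.3), replaces the triangle by a quadrilateral and yields Lieder's bound in half a page, together with an improvement of (1.3) for every $\gamma\in(0,2)$ and $k\ge1$.

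## 2 Preliminaries

The solutions of (1.1) are the points $J_B^\lambda(z^*)$ with $Nz^*=z^*$, see [7]. This is why $\|e(z,\lambda)\|$ serves as the measure of accuracy. Fix such a point $z^*$, and for a sequence generated by (1.2) write

$$r_i:=\|e(z^i,\lambda)\|,\qquad d_i:=\|z^i-z^*\|.$$

The segment $[z^i,Nz^i]$ has length $2r_i$. The scheme (1.2) says that $z^{i+1}$ lies on this segment and cuts it into pieces of lengths

$$\|z^i-z^{i+1}\|=\gamma r_i,\qquad \|z^{i+1}-Nz^i\|=(2-\gamma)r_i. \tag{2.1}$$

The lemmas below are classical, and we include their proofs. Monotonicity enters only through the first.

**Lemma 2.1** *For all $z,\tilde z\in\mathbb R^n$, we have $\|Nz-N\tilde z\|\le\|z-\tilde z\|$.*

*Proof* Let $T$ be $A$ or $B$. If $u=J_T^\lambda z$, then $z=u+\lambda a$ with $a\in T(u)$, and $R_T^\lambda z=u-\lambda a$. With the same notation for $\tilde z$,

$$\|z-\tilde z\|^2-\|R_T^\lambda z-R_T^\lambda\tilde z\|^2=4\lambda\langle u-\tilde u,\,a-\tilde a\rangle\ge0.$$

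So neither factor of $N$ increases distances. □

The second lemma is the intersecting chords theorem [8, Book III, Proposition 35], stated for a segment that may stop short of the sphere.

**Lemma 2.2** *Suppose that a segment lies in the closed ball with center $c$ and radius $d$, and that a point $w$ cuts it into pieces of lengths $p$ and $q$. Then*

$$pq\le d^2-\|w-c\|^2.$$

*Proof* Write the end points as $w-ph$ and $w+qh$ with $\|h\|=1$. The monic quadratic $\varphi(s):=\|w+sh-c\|^2-d^2$ is nonpositive at $-p$ and at $q$, so its roots satisfy $s_1\le-p$ and $s_2\ge q$. Hence $\varphi(0)=s_1s_2\le-pq$. □

The last lemma is the weighted quadrilateral inequality, see e.g. [14]. It is used only for Theorem 3.2.

**Lemma 2.3** *Let $x,y\in\mathbb R^n$ and $t,\varepsilon\in[0,1]$, and let $F(w)$ denote the left-hand side of (1.4). For all $v,w\in\mathbb R^n$,*

$$t(1-t)\|x-y\|^2+\varepsilon(1-\varepsilon)\|v-w\|^2\le\varepsilon F(v)+(1-\varepsilon)F(w).$$

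*Proof* Put $c:=tx+(1-t)y$. By (1.4), the right-hand side equals

$$t(1-t)\|x-y\|^2+\varepsilon\|v-c\|^2+(1-\varepsilon)\|w-c\|^2.$$

By (1.4) again, the last two terms add up to at least $\varepsilon(1-\varepsilon)\|v-w\|^2$. □

## 3 Main result

The theorem of He and Yuan follows by adding the two lengths in (2.1), and then multiplying them.

**Theorem 3.1** *Let $A$ and $B$ be maximal monotone, $\lambda>0$, $\gamma\in(0,2)$ and $Nz^*=z^*$. For every starting point $z^0$ and every integer $k\ge0$, the iterates (1.2) satisfy*

$$\|e(z^k,\lambda)\|^2\le\frac{\|z^0-z^*\|^2}{\gamma(2-\gamma)(k+1)}.$$

*Proof* By Lemma 2.1 and (2.1), the point $Nz^{i+1}$ is within $\gamma r_i$ of $Nz^i$, which is at distance $(2-\gamma)r_i$ from $z^{i+1}$. Thus $2r_{i+1}\le\gamma r_i+(2-\gamma)r_i=2r_i$.

By Lemma 2.1 again, $\|Nz^i-z^*\|\le d_i$, so the segment $[z^i,Nz^i]$ lies in the ball with center $z^*$ and radius $d_i$. Lemma 2.2 gives

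$$d_i^2-d_{i+1}^2\ \ge\ \gamma r_i\cdot(2-\gamma)r_i\ \ge\ \gamma(2-\gamma)r_k^2,\qquad i=0,\dots,k.$$

These $k+1$ decrements total at most $d_0^2$. □

The first paragraph of this proof uses the triangle with vertices $z^{i+1}$, $Nz^i$ and $Nz^{i+1}$. Adding $z^*$ as a fourth vertex improves the constant.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, let $m:=\max\{1,(2-\gamma)/\gamma\}$. For every integer $k\ge1$,*

$$\|e(z^k,\lambda)\|^2\le\Big(1-\frac1{k+m}\Big)^k\,\frac{\|z^0-z^*\|^2}{\gamma(2-\gamma)(k+1)}. \tag{3.1}$$

*Proof* Put $t:=\gamma/2$, $\varepsilon:=1/(k+m)$, $\rho:=1-\varepsilon>0$, and

$$P_i:=\gamma(2-\gamma)r_i^2,\qquad D_i:=d_i^2,\qquad E_i:=\|Nz^i-z^*\|^2,\qquad M_i:=tD_i+(1-t)E_i.$$

Since $z^{i+1}=tNz^i+(1-t)z^i$, the identity (1.4) gives

$$D_{i+1}+P_i=(1-t)D_i+tE_i. \tag{3.2}$$

Lemma 2.1 gives $E_i\le D_i$, and hence also $M_i\le D_i$ and $P_i\le D_i$.

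Apply Lemma 2.3 with $x=z^{i+1}$, $y=Nz^{i+1}$, $v=z^*$ and $w=Nz^i$. Here $F(v)=M_{i+1}$, while Lemma 2.1 and (2.1) give

$$F(w)\le t(2-\gamma)^2r_i^2+(1-t)\gamma^2r_i^2=P_i.$$

The result is

$$P_{i+1}-\varepsilon M_{i+1}\le\rho\,(P_i-\varepsilon E_i). \tag{3.3}$$

Let $V_i:=\rho D_i+i(P_i-\varepsilon M_i)$. By (3.3) and then (3.2),

$$\begin{aligned}
V_{i+1}/\rho&\le D_{i+1}+(i+1)(P_i-\varepsilon E_i)\\
&=(1-t)D_i+tE_i+iP_i-(i+1)\varepsilon E_i\\
&=V_i-t\big(1-\varepsilon(i+2/\gamma)\big)(D_i-E_i).
\end{aligned}$$

For $i\le k-1$ we have $i+2/\gamma\le k+m=1/\varepsilon$, so $V_{i+1}\le\rho V_i$. Since $\rho-k\varepsilon\ge0$, it follows that

$$\rho^{k+1}D_0=\rho^kV_0\ \ge\ V_k\ \ge\ (\rho-k\varepsilon)D_k+kP_k\ \ge\ (k+1)\rho P_k.$$

This is (3.1). □

For $\gamma\ge1$ we have $m=1$, and (3.1) has Lieder's constant. The rotation example, used for $\gamma=1$ in [1,9], shows how close (3.1) is to optimal. In $\mathbb R^2$, take $B=0$, $A(x_1,x_2)=\omega(-x_2,x_1)$ with $\omega>0$, and $z^*=0$. Then $N$ is a rotation, so $E_i=D_i$, and

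$$P_i=sD_i,\qquad s:=\gamma(2-\gamma)\frac{\lambda^2\omega^2}{1+\lambda^2\omega^2}.$$

By (3.2), $P_k=s(1-s)^kD_0$. If $\gamma(2-\gamma)(k+1)>1$, we can choose $\omega$ so that $s=1/(k+1)$, and then

$$(k+1)P_k=\Big(\frac k{k+1}\Big)^kD_0.$$

Thus (3.1) is attained in the plane when $1\le\gamma<1+\sqrt{k/(k+1)}$. For each fixed $\gamma\in(0,2)$, the ratio of the two sides of (3.1) in these examples, with $z^0\ne0$, tends to $1$ as $k\to\infty$.

Finally, both theorems pass to the points $u^k:=J_B^\lambda(z^k)$. The proof of Lemma 2.1 shows that $J_B^\lambda=\frac12(I+R_B^\lambda)$ is nonexpansive, so $\|u^{k+1}-u^k\|\le\gamma r_k$. In particular, Theorem 3.1 gives

$$\|u^{k+1}-u^k\|^2\le\frac{\gamma}{(2-\gamma)(k+1)}\|z^0-z^*\|^2,$$

which is the estimate (3.4) of [10].
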